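# Tight Evaluation Bounds for Monotone k-Submodular Maximization with Cardinality Constraints and Large k

Claude

*Autonomous unpublished manuscript*

## Abstract

Ene and Nguyen maximize a monotone $k$-submodular function under per-label budgets to within a factor $1/4$ using $O(nk)$ function evaluations, and they argue that no non-trivial approximation can be found faster. We determine how far the number of evaluations can be reduced. Let $\alpha\le 1/4$ and $k\ge\alpha^{-8}$, and let the budgets be equal with total $r\le n$. The expected number of evaluations needed by a randomized $\alpha$-approximation is $\Theta(\alpha nk)$ online with free disposal, $\Theta(\alpha^2nk)$ in streaming, and $\Theta(\alpha^3nk)$ offline. Here streaming means one pass over a sufficiently long stream, with evaluations restricted to $O(r)$ stored elements. For deterministic algorithms the three answers are $\Theta(nk)$, $\Theta(\alpha nk)$ and $\Theta(\alpha nk)$. The offline lower bounds hold for the linear objectives of ad allocation, with exact real-valued answers. The algorithms also handle unequal budgets.

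## 1. Introduction

We consider how many function evaluations it takes to approximately maximize a monotone $k$-submodular function $f$. Each of $n$ elements may receive one of $k$ labels, and label $i$ may be used at most $B_i$ times. The labels can be topics in influence maximization or types of sensors (Ohsaka & Yoshida, 2015). In ad allocation they are advertisers (Feldman et al., 2009), so $k$ can be very large.

Ene & Nguyen (2022) gave a deterministic algorithm with ratio at least $1/4$ that works both online and in a stream. It examines every element with every label. To argue that this cost is unavoidable for any non-trivial ratio, they point to an instance in which each advertiser has one valuable impression. This settles the matter if weights must be read one at a time. An evaluation of $f$, however, can involve many elements. If the remaining weights are zero, binary search solves that instance with $O(k\log n)$ evaluations.

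We show that their bound is nevertheless right for every constant ratio. For smaller ratios it remains right for deterministic online algorithms, and it can be improved once either restriction is dropped.

**Theorem 1.1.** *Let $0<\alpha\le1/4$ and $k\ge\alpha^{-8}$. Let all budgets equal $B$, and let $r=kB\le n$. In the streaming setting, allow one pass and $M$ stored elements, where $2r\le M\le\alpha n/(8r)$. Then the least expected number of evaluations that guarantees an $\alpha$-approximation is given by Table 1.*

*Table 1.* Evaluations under the assumptions of Theorem 1.1. The settings are defined in Section 2.2. All hidden constants are absolute.

| Setting | Deterministic | Randomized | Theorems |
|---|---|---|---|
| online, free disposal | $\Theta(nk)$ | $\Theta(\alpha nk)$ | 5.1 |
| streaming | $\Theta(\alpha nk)$ | $\Theta(\alpha^2nk)$ | 3.7, 4.1, 4.2 |
| offline | $\Theta(\alpha nk)$ | $\Theta(\alpha^3nk)$ | 3.1, 3.5, 3.7, 4.1 |

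Each factor of $\alpha$ has its own source. First, it suffices to test a random $\alpha$ fraction of the element–label pairs. Second, an algorithm that can delay its decisions can test $1/\alpha$ pairs together. In particular, $O(1)$ evaluations per element give a streaming ratio of $\Omega(k^{-1/2})$. Third, an algorithm that can mix elements from the whole input can test $1/\alpha^2$ pairs together, because the value of a random group fluctuates only by the square root of its size.

The offline setting takes the most work. The algorithm has to control these fluctuations when different elements and labels have very different scales, and it uses the dual variables of Ene and Nguyen for this purpose. The lower bound has to deal with adaptive queries whose answers carry unboundedly many bits.

**Other related work:** Spaeh et al. (2023) raised the ratio to $0.3178$ for large budgets, again with $O(nk)$ evaluations. The exponential oracle lower bounds of Iwata et al. (2016) and Chen (2026) concern ratios above $1/2$.

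The closest results are for $k=1$. Kuhnle (2021) trades ratio for evaluations by batching elements, and proves an $\Omega(n/B)$ lower bound by hiding one element in a capped linear function. Section 4 builds on both ideas. Li et al. (2022) prove an $\Omega(n/\log n)$ bound when $B$ is proportional to $n$. Peng & Rubinstein (2025) prove a bound of $n/\operatorname{polylog}(n)$ for constant ratios and $B=o(n)$, even for linear objectives. Theorem 3.5 loses no logarithm, applies to every $k$, and has the optimal dependence on $\alpha$ for large $k$.

Detecting a large entry against square-root noise is the idea behind CountSketch (Charikar et al., 2002). Learning thresholds from a sample follows Kumar et al. (2015). Lemma 3.6 is in the spirit of the Hellinger arguments of Bar-Yossef et al. (2004) and of the bounds for adaptive sensing under Gaussian noise of Arias-Castro et al. (2013). Our noise must instead be bounded and non-negative.

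## 2. Preliminaries

### 2.1. Notation and Definitions

Let $|V|=n$. A *pair* is a member of $V\times[k]$, and a *labeling* is a set of pairs with distinct elements. We write $\Delta_af(S)=f(S\cup\{a\})-f(S)$ and assume $f(\emptyset)=0$. By Ward & Živný (2016), a function $f$ on labelings is monotone and $k$-submodular exactly when
$$0\le\Delta_af(T)\le\Delta_af(S)$$
for all labelings $S\subseteq T$ and all pairs $a$ whose element is unlabeled in $T$. For a vector $w$ we write $w(S)=\sum_{a\in S}w_a$. An objective is *linear* if $f(S)=w(S)$ for some $w\ge0$.

Order the pairs of a labeling $O$, and let $u_a$ be the gain of $a$ on top of its predecessors. These *greedy weights* satisfy
$$u\ge0,\qquad u(O)=f(O),\qquad u(D)\le f(D)\quad\text{for all }D\subseteq O. \tag{1}$$

### 2.2. Problem Definition

A labeling is *feasible* if it uses each label $i$ at most $B_i$ times. The budgets are positive integers with total $r\le n$, and OPT is the largest feasible value. An $\alpha$-approximation returns a feasible labeling of expected value at least $\alpha\,\mathrm{OPT}$ on every input. It *uses $q$ evaluations* if its expected number of calls to $f$ is at most $q$ on every input. Answers are exact, and other computation is free.

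- An **offline** algorithm may evaluate any labeling, feasible or not.
- A **streaming** algorithm sees the elements in a fixed adversarial order and stores at most $M$ of them, including the current one. It may evaluate and output only labelings of stored elements. Its other memory is unrestricted.
- An **online** algorithm may evaluate any labeling of the elements seen so far. It can label an element only on arrival, and it can discard labeled elements at any time.

### 2.3. Thresholds and Sampling

Our subroutine is the algorithm of Ene & Nguyen (2022), with their parameters set to $C=2$ and $D=1$. We restrict it to a set $H$ of pairs. We also let the labels be partitioned into *blocks*, with the labels of block $J$ sharing a budget $B_J$. Blocks are single labels except in Section 4.1.

**Algorithm 1** Threshold$(H)$.

1. Set $S=\emptyset$ and $\phi_J=0$ for every block $J$.
2. For each element $e$ in turn:
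   - Let $\gamma_e$ be the maximum of $0$ and the numbers $\Delta_{(e,i)}f(S)-\phi_{J(i)}$ for $(e,i)\in H$, where $J(i)$ is the block of $i$.
   - If $\gamma_e>0$, add a maximizing pair to $S$. Let $w_e$ be its gain and $J$ its block. Increase $\phi_J$ by $(w_e+\gamma_e)/B_J$. If $J$ is over budget, remove its oldest pair.
3. Return $S$.

The following restates their analysis. A short proof is in Section A.

**Lemma 2.1.** *Algorithm 1 makes at most $2|H|$ evaluations. Let $X$ be the set of all pairs that it ever adds. At termination, every feasible $O\subseteq H$ satisfies*
$$f(O)\le f(X)+\sum_e\gamma_e+\sum_JB_J\phi_J\le4f(S).$$

**Lemma 2.2.** *Consider a multigraph with positive integer vertex capacities. Sample its edges independently, so that the expected number sampled at each vertex is at most a quarter of its capacity. Keep a sampled edge if neither endpoint is over capacity. Then each sampled edge is kept with conditional probability at least $1/2$.*

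*Proof.* By Markov's inequality, the other sampled edges fill a given endpoint with probability at most $1/4$. ∎

## 3. The Offline Setting

### 3.1. Algorithm

Let $s$ be a power of two with $2\le s\le k$, and let $b=s^2$. Algorithm 2 first learns an estimate $\gamma_e+\phi_i$ that bounds the gain of almost every pair $(e,i)$. It then uses group tests to look for pairs whose gain is about $s$ times their estimate or more.

**Algorithm 2** Offline maximization.

1. Put each element in $V_1$ or $V_2$ by a fair coin. For each element, sample $s^5$ labels uniformly with replacement. Run Threshold on the sampled pairs of $V_1$, obtaining $S^1$, $X$ and $\phi$. When the scan passes $e\in V_2$, compute $\gamma_e$ from its sampled labels by the same rule, but change nothing. Define
$$\Lambda=\sum_{e\in V_2}\gamma_e+\sum_iB_i\phi_i,\qquad g(T)=f(X\cup T)-f(X)\ \text{ for labelings $T$ of $V_2$.}$$
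2. Let $H$ consist of the pairs $(e,i)\in V_2\times[k]$ with $\max\{\gamma_e,\phi_i\}>\Lambda/s$. Give every other pair in $V_2\times[k]$ a *level* $\theta(e,i)$: the least number $2^j\Lambda/n$, with $j\ge0$ an integer, that is at least $\gamma_e+\phi_i$.
3. For each level $\theta$, let $E_\theta$ be its set of pairs and let $L=\lceil|E_\theta|/b\rceil+k$. Distribute $E_\theta$ into $b$ lists of at most $L$ pairs, keeping the pairs of each element in one list. Pad every list with blanks to length $2L$. Run Test$(\theta)$ independently $\lceil L/s\rceil$ times.
4. Let $S^2=\text{Threshold}(H)$. Return the better of $S^1$ and $S^2$.

The lists can be built by assigning each element to the currently shortest list. A *draw* $Z$ takes one uniform entry from each list, independently, and its non-blank entries form a labeling. We write $Z_I$ for its restriction to the lists in $I\subseteq[b]$. The dyadic intervals of $[b]$ form a binary tree whose root has depth $0$. Let $K_d=8(d+1)^2$ and $K=K_{\log_2b}$.

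**Test$(\theta)$.** Take independent draws $Z^0,\dots,Z^K$. If $g(Z^0)>b\theta$, add all pairs of $Z^0$ to $H$. Otherwise visit the root. A visited interval $I$ of depth $d$ *passes* if
$$g(Z^0_I)>s\theta+\min_{1\le h\le K_d}g(Z^h_I).$$
If an internal interval passes, visit both children. If a leaf passes, add its pair of $Z^0$, if any, to $H$.

**Theorem 3.1.** *For arbitrary budgets, Algorithm 2 is a $\frac1{448s}$-approximation and uses $O(nk/s^3+ns^5+k\log n)$ evaluations.*

The next two subsections derive the theorem from three lemmas, which are proved in Section B.

### 3.2. Analysis of the Number of Evaluations

Every level is at most $4\Lambda/s$. Hence there are $O(\log n)$ distinct levels, and their sum is at most $8\Lambda/s$. If $\Lambda=0$, the only level is $0$. Call $(e,i)\in V_2\times[k]$ an *outlier* if $g(\{(e,i)\})>\gamma_e+\phi_i$.

**Lemma 3.2.** *We have $\mathbb E[f(X)+\Lambda]\le4\,\mathbb Ef(S^1)$. The expected number of outliers is at most $nk/s^5$.*

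The *cost* of a test is its number of evaluations plus its number of additions to $H$.

**Lemma 3.3.** *Condition on Step 1, and suppose that $E_\theta$ contains $N_\theta$ outliers. The expected cost of Test$(\theta)$ is $O(1+bK^2N_\theta/L)$.*

Since $L\ge s$, level $\theta$ has at most $2L/s$ tests. Also $K^2=O(\log^4s)=O(s)$. The expected cost of Step 3 is therefore
$$O\Big(\mathbb E\sum_\theta\big(|E_\theta|/s^3+k+s^2N_\theta\big)\Big)=O(nk/s^3+k\log n).$$
Step 1 makes $O(ns^5)$ evaluations. At most $s$ elements and $s$ labels exceed $\Lambda/s$, so Step 2 places at most $s(n+k)$ pairs in $H$. Step 4 makes $O(|H|+1)$ evaluations. This proves the count in Theorem 3.1.

### 3.3. Analysis of the Approximation Guarantee

Fix an optimal labeling, and let $O$ be its restriction to $V_2$. The function $g$ is monotone and $k$-submodular, with $g\le f$. Let $u$ be the greedy weights of $O$ for $g$, and let $O_\theta=O\cap E_\theta$.

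**Lemma 3.4.** *Conditioned on Step 1, every level satisfies*
$$\mathbb E\,u(O_\theta\cap H)\ge\frac{u(O_\theta)}{8s}-\frac{s\theta+\theta|O_\theta|}{2}.$$

We have $\theta(e,i)\le\Lambda/n+2(\gamma_e+\phi_i)$ and $O$ is feasible, so $\sum_\theta\theta|O_\theta|\le3\Lambda$. Also $\sum_\theta s\theta\le8\Lambda$. The pairs of $O$ that have no level are already in $H$. Lemma 2.1 and (1) give $4f(S^2)\ge u(O\cap H)$, and so
$$4\,\mathbb Ef(S^2)\ge\frac{\mathbb Eg(O)}{8s}-6\,\mathbb E\Lambda.$$
Now $g(O)\ge f(O)-f(X)$, and $\mathbb Ef(O)\ge\mathrm{OPT}/2$ by (1). With Lemma 3.2 we obtain
$$4\,\mathbb Ef(S^2)\ge\frac{\mathrm{OPT}}{16s}-24\,\mathbb Ef(S^1).$$
The better solution thus has expected value at least $\mathrm{OPT}/(28\cdot16s)$. This proves Theorem 3.1. ∎

### 3.4. Lower Bounds

**Theorem 3.5.** *Let $0<\alpha\le1$ and $k\ge1$. Let all budgets equal $B$, and let $n\ge B\max\{k,1056/\alpha\}$. Every randomized offline $\alpha$-approximation for linear objectives needs $\Omega(\alpha^3nk)$ evaluations.*

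We hide pairs of weight about $s$ in bounded noise. The next lemma, proved in Section B.4, says that one sum helps to locate a hidden pair at only $O(s^2)$ positions. It holds regardless of the precision of the answer.

**Lemma 3.6.** *Let $x\in(0,1)^N$ have independent coordinates with density $30t^2(1-t)^2$. Consider a deterministic procedure that adaptively asks for sums $w(Q)$ of a vector $w\in\mathbb R^N$ and returns $H(w)\subseteq[N]$. Set $H(w)=\emptyset$ if it does not halt. Fix $y\in\mathbb R^N$ and $s>0$. Suppose that on $y+x$ the procedure halts almost surely and asks for $q'$ sums in expectation. Then*
$$\sum_{a\in[N]}\Pr\big[a\in H(y+x+s\mathbf 1_a)\big]\le2\,\mathbb E|H(y+x)|+\frac N{16}+20480\,s^2q'.$$

The term $N/16$ is too large for a direct application, since an $\alpha$-approximation needs only an $\alpha$ fraction of the hidden pairs. We therefore repeat the algorithm until it has found a constant fraction.

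*Proof of Theorem 3.5.* Let $N=nk$, $s=\lceil32/\alpha\rceil\le33/\alpha$ and $\delta=B/(4n)$. Put each pair in a set $P$ independently with probability $\delta$. Let $w=x+s\mathbf 1_P$, with $x$ as in Lemma 3.6. Write $\nu(D)$ for the largest size of a feasible subset of $D$. Then $\mathbb E|P|=r/4$, and $\mathbb E\nu(P)\ge r/8$ by Lemma 2.2.

Take an $\alpha$-approximation that uses $q$ evaluations, and run it $s$ times with fresh randomness. In each run, replace by zero the weights of all pairs output by earlier runs. Let $H$ be the union of the outputs. Then $|H|\le sr$, and the whole procedure asks for at most $sq$ sums of $w$ in expectation.

In every run the optimum is at least $s\,\nu(P\setminus H)$. The output has value at most $r$ plus $s$ times the number of newly found pairs of $P$. Each run therefore finds at least $\alpha\,\mathbb E\nu(P\setminus H)-r/s$ new pairs of $P$ in expectation. Summing over the runs gives
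$$r/4\ge\alpha s\,\mathbb E\nu(P\setminus H)-r,$$
so $\mathbb E\nu(P\setminus H)\le r/16$. Since $\nu(P)\le|P\cap H|+\nu(P\setminus H)$, we conclude that $\mathbb E|P\cap H|\ge r/16$.

For $a\notin Y$ we have $\Pr[P=Y\cup\{a\}]=\frac\delta{1-\delta}\Pr[P=Y]$, and $\frac\delta{1-\delta}\le\frac r{3N}$. Hence
$$\mathbb E|P\cap H|\le\frac r{3N}\sum_a\Pr\big[a\in H(s\mathbf 1_P+x+s\mathbf 1_a)\big].$$
Apply Lemma 3.6 with $P$ and the algorithm's random bits fixed, and then average. This yields
$$\frac{3N}{16}\le2sr+\frac N{16}+20480\,s^3q.$$
Since $n\ge32sB$, we have $2sr\le N/16$. Thus $q\ge N/(327680\,s^3)$. ∎

**Theorem 3.7.** *With equal budgets, every deterministic offline $\alpha$-approximation for linear objectives needs at least $\alpha nk/64-3n$ evaluations.*

*Proof.* Suppose that on $w\equiv1$ the algorithm makes $q$ evaluations and returns $S$. Consider the non-negative vectors that agree with $w\equiv1$ on these $q$ sums, on $w(S)$, and on the total weight of each element and each label. They form a non-empty polytope. Let $w'$ be a vertex of it. Then $w'$ has at most $m=q+n+k+1$ non-zero entries, and on $w'$ the algorithm obtains value $|S|\le r$.

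Delete the elements with more than $4m/n$ non-zero entries and the labels with more than $4m/k$. This removes at most $n/4$ elements and $k/4$ labels, so weight at least $nk/2$ remains. Sample the remaining non-zero entries with probability $r/(16m)$. By Lemma 2.2, $\mathrm{OPT}\ge rnk/(64m)$. Hence $m\ge\alpha nk/64$. ∎

## 4. The Streaming Setting

### 4.1. Algorithm

Let $s\le k$ be a power of two. We group both the elements and the labels, and run Algorithm 1 on the resulting smaller instance.

Let $\beta_i$ be the largest power of two not exceeding $\min\{B_i,s\}$. For each $\beta$, pack the labels with $\beta_i=\beta$ into blocks of $d=s/\beta$ slots, leaving vacancies in at most one block. A block with $\beta<s$ gets budget $B_J=1$. A block with $\beta=s$ consists of one label $i$ and gets budget $B_J=\lfloor B_i/s\rfloor$.

Cut the stream into *batches* of $s$ elements, of which the last may be shorter. A batch, a block with $d$ slots, and a shift $t\in\mathbb Z_d$ define a *bundle*. It gives the $j$-th element of the batch the label in slot $j+t\bmod d$, if there is one. Every pair belongs to exactly one bundle. A batch has at most $k+\sum_\beta s/\beta\le3k$ bundles.

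**Algorithm 3** Streaming maximization.

1. Regard the batches as elements and the block–shift combinations as labels. The shifts of block $J$ share the budget $B_J$. A choice of bundles has the $f$-value of their union.
2. In the *deterministic* version, let $H$ contain all bundles. In the *randomized* version, include each bundle independently with probability $1/s$.
3. Run Threshold$(H)$, and return the union of the chosen bundles.

**Theorem 4.1.** *For arbitrary budgets, both versions of Algorithm 3 are one-pass $\frac1{64s}$-approximations that store at most $2r$ elements. The deterministic version uses $O(nk/s)$ evaluations, and the randomized version uses $O(nk/s^2)$.*

*Proof.* The new objective inherits monotonicity and diminishing gains, so Lemma 2.1 applies. A bundle uses label $i$ at most $\beta_i$ times, and $\beta_iB_J\le B_i$, so the output is feasible. We store only the solution and the current batch. There are at most $3k\lceil n/s\rceil$ bundles, which gives the evaluation counts.

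Let $O$ be optimal, with greedy weights $u$. View each bundle that meets $O$ as an edge between its batch, of capacity $1$, and its block, of capacity $B_J$. A batch has degree at most $s$. Block $J$ has degree at most $\sum_{i\in J}B_i\le2sB_J$.

In the randomized version, retain each edge in $H$ with probability $1/8$ and apply Lemma 2.2. We obtain a feasible choice of bundles from $H$ that contains each pair of $O$ with probability at least $1/(16s)$. By (1), its expected value is at least $\mathrm{OPT}/(16s)$. Every such choice is also available to the deterministic version. Lemma 2.1 loses a further factor of $4$. ∎

### 4.2. Lower Bound

**Theorem 4.2.** *Let $0<\alpha\le1$ and let all budgets equal $B$. A randomized $\alpha$-approximation that makes $p$ passes and stores $M$ elements, where $pM\le\alpha n/(8r)$, needs at least $\alpha^2nk/272$ evaluations.*

*Proof.* Let $s=\lceil16/\alpha\rceil\le17/\alpha$ and $\ell=\lfloor n/r\rfloor\ge n/(2r)$. The stream begins with $r$ consecutive segments of $\ell$ elements, and any further elements are worthless. Let $G_j$ be the set of the $\ell k$ pairs of segment $j$. Independently for each $j$, choose a uniform $a_j\in G_j$ and make $j$ *active* with probability $1/4$. Let $P=\{a_j: j\text{ active}\}$ and
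$$f(S)=\sum_{j=1}^r\min\big\{s,\ |S\cap G_j|+s\,|S\cap G_j\cap P|\big\}.$$
This is a sum of capped linear functions, so it is monotone and $k$-submodular.

By Markov's inequality, a pair of $P$ shares its label with at least $B$ others with probability at most $1/4$. Hence $\mathbb E\,\mathrm{OPT}\ge3sr/16$. The output $S$ has value at most $r+s|S\cap P|$. Therefore $\mathbb E|S\cap P|\ge\alpha r/8$.

Let $q_j$ count the evaluations made while the stream is inside segment $j$, over all passes. Fix all the randomness except that of segment $j$, and consider the run in which $j$ is inactive. This run does not depend on $a_j$. Let $R_j$ consist of the pairs of $G_j$ that satisfy one of two conditions:

- The pair belongs to one of these $q_j$ queries, and that query contains fewer than $s$ pairs of $G_j$.
- Its element is stored at one of the $p$ moments when the stream leaves segment $j$.

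Then $|R_j|\le sq_j+pMk$. If $a_j\notin R_j$, every query containing $a_j$ already saturates the $j$-th term. Activating $j$ then changes no answer, and $a_j$ is not output. It follows that
$$\Pr[a_j\in S\cap P]\le\frac14\cdot\frac{\mathbb E[\,|R_j|\mid j\text{ inactive}]}{\ell k}\le\frac{s\,\mathbb Eq_j+pMk}{3\ell k}.$$
Suppose that the algorithm uses $q$ evaluations. Summing over $j$ gives
$$\frac{3\alpha}{16}\le\frac{sq}{nk}+\frac{rpM}n\le\frac{sq}{nk}+\frac\alpha8.$$
Thus $q\ge\alpha nk/(16s)$. ∎

## 5. The Online Setting

**Theorem 5.1.** *For arbitrary budgets and $\alpha>0$, an online $\alpha$-approximation needs at least $n(\alpha k-1)$ evaluations, and at least $n(k-1)$ if it is deterministic. For $\alpha\le1/4$, a randomized online algorithm achieves ratio $\alpha$ with $8\alpha nk$ evaluations.*

*Proof.* Run the algorithm on $f\equiv0$. Let $R$ be the set of pairs $(e,i)$ that are queried or selected during the step in which $e$ arrives. A query gives $e$ at most one label, so $\mathbb E|R|\le q+n$ for an algorithm that uses $q$ evaluations.

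If $a\notin R$, the run on $f_a(S)=|S\cap\{a\}|$ with the same random bits is identical through the step of $a$'s element. It therefore has final value zero. Hence $\Pr[a\in R]\ge\alpha$ for all $nk$ pairs. For a deterministic algorithm this probability must be $1$.

For the upper bound, put each pair in $H$ with probability $4\alpha$ and run Threshold$(H)$. The guarantee follows from (1) and Lemma 2.1. ∎

*Proof of Theorem 1.1.* We have $\alpha k\ge4^7$. Thus the hypothesis of Theorem 3.5 holds, and the additive terms in Theorems 3.7 and 5.1 are negligible. Together with Theorem 4.2, these give all the lower bounds.

The online upper bounds come from Lemma 2.1 and Theorem 5.1. If $\alpha>1/896$, running Threshold on all pairs gives the remaining upper bounds. Otherwise, apply Theorem 4.1 with the largest power of two $s\le1/(64\alpha)$, and Theorem 3.1 with the largest power of two $s\le1/(448\alpha)$. In the latter case $n\ge k\ge s^8$, so both $ns^5$ and $k\log n$ are $O(nk/s^3)$. ∎

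## A. Analysis of Algorithm 1

*Proof of Lemma 2.1.* For each element that has a pair in $H$, we evaluate $f(S)$ once and make one further evaluation per pair. This gives the count.

Pass from $O$ to $X$ one element at a time, in the order of the scan. If $O$ does not label the current element $e$, the value does not decrease. If $(e,i)\in O$, the labeling of the other elements contains the solution held when $e$ arrived. The value then drops by at most $\gamma_e+\phi_{J(i)}$, because thresholds never decrease. Summing gives the first inequality.

By diminishing gains, $f(X)$ is at most the sum of $w_e$ over $X$, and $f(S)$ is at least the sum of $w_e$ over $S$. By the update rule, $B_J\phi_J$ equals the sum of $w_e+\gamma_e$ over all additions to $J$. The middle expression of the lemma is therefore at most $2\sum_JB_J\phi_J$.

Each addition to $J$ multiplies $\phi_J$ by at least $1+1/B_J$, and $(1+1/B_J)^{B_J}\ge2$. The final solution keeps the last $B_J$ additions, or all of them if there are fewer. These account for at least half of $B_J\phi_J$. Since $\gamma_e\le w_e$, their gains sum to at least $B_J\phi_J/4$. This gives the second inequality. ∎

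## B. Proofs for the Offline Setting

### B.1. Proof of Lemma 3.2

The number $\gamma_e$ is independent of the coin of $e$. Hence $\sum_{V_1}\gamma_e$ and $\sum_{V_2}\gamma_e$ have the same expectation, and the first claim follows from Lemma 2.1.

Fix the state $S',\phi'$ when the scan reaches $e\in V_2$, and let $y_i=\Delta_{(e,i)}f(S')-\phi'_i$. We have $S'\subseteq X$ and $\phi'\le\phi$, so an outlier $(e,i)$ has $y_i>\gamma_e$. Its label thus strictly beats all $s^5$ sampled labels. By symmetry, a uniform label does so with probability at most $1/(s^5+1)$. ∎

### B.2. Proof of Lemma 3.3

A test always costs $O(bK)$. Some draw contains an outlier with probability at most $(K+1)N_\theta/(2L)$. This accounts for the second term of the bound.

Let $\tilde g(z)$ be the value of $z$ under $g$ after its outliers are blanked. If no draw contains an outlier, the test behaves as it would with $\tilde g$ in place of $g$. It suffices to show that the test with $\tilde g$ has expected cost $O(1)$.

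Filling a blank raises $\tilde g$ by an amount in $[0,\theta]$. Hence $\tilde g\le b\theta$, and changing one entry changes $\tilde g$ by at most $\theta$. If $\theta=0$, no interval passes.

For $\theta>0$ we use McDiarmid's inequality (1989): a function of $m$ independent variables, each of which can change it by at most $\theta$, exceeds its mean by $\tau$ with probability at most $\exp(-2\tau^2/(m\theta^2))$. At depth $d$, the difference $\tilde g(Z^0_I)-\tilde g(Z^h_I)$ has mean zero and depends on $2s^2/2^d$ entries. It exceeds $s\theta$ with probability at most $e^{-2^d}$. The expected cost is therefore
$$O\Big(1+\sum_{d\ge0}2^dK_d\,e^{-2^d}K_{d+1}\Big)=O(1).\qquad∎$$

### B.3. Proof of Lemma 3.4

Let $o\in O_\theta$ lie in list $j$. Say that a draw $z$ *hides* $o$ if its $j$-th entry is blank, $g(z)\le b\theta$, and $\Delta_og(z)\le s\theta$. Let $\eta_o$ be the probability that a draw hides $o$.

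Suppose that the set $D\subseteq O_\theta$ hidden by $z$ is non-empty. All pairs of an element lie in one list, so $z\cup D$ is a labeling. Hence $u(D)\le g(z\cup D)\le b\theta+s\theta|O_\theta|$. Averaging over $z$ gives
$$\sum_{o\in O_\theta}u_o\eta_o\le b\theta+s\theta|O_\theta|. \tag{2}$$

Let $\sigma_o$ be the probability that a test adds $o$ to $H$, given that $o\in Z^0$. Under this condition, let $Z$ be $Z^0$ with $o$ blanked. Then $Z$ is distributed as a draw conditioned on a blank $j$-th entry. At least half of each list is blank, so $Z$ hides $o$ with probability at most $2\eta_o$.

Suppose that $Z$ does not hide $o$. If $g(Z^0)>b\theta$, the test adds $o$. Otherwise $g(Z)\le b\theta$, and so $\Delta_og(Z)>s\theta$. Every interval $I\ni j$ then satisfies $g(Z^0_I)>s\theta+g(Z_I)$. Such an interval of depth $d$ can fail only if
$$g(Z_I)<g(Z^h_I)\quad\text{for all }1\le h\le K_d. \tag{3}$$

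We bound the probability of (3) without conditioning on whether $Z$ hides $o$. Reveal which of $Z^1,\dots,Z^{K_d}$ are blank at $j$, and let $Y$ be their number. These $Y$ draws and $Z$ are independent and identically distributed, so (3) has probability at most $\mathbb E[1/(1+Y)]$. Since $Y$ is binomial with success probability at least $1/2$, this is at most $2/K_d$. As $\sum_d2/K_d\le\pi^2/24<1/2$, a union bound gives
$$\sigma_o\ge\tfrac12-2\eta_o.$$

Each test adds $o$ with probability $\sigma_o/(2L)$. Over all tests, $o$ is added with probability at least $1-e^{-\sigma_o/(2s)}\ge\sigma_o/(4s)$. Multiplying by $u_o$, summing, and applying (2) proves the lemma. ∎

### B.4. Proof of Lemma 3.6

We may assume $y=0$, since the procedure can add $y(Q)$ to each answer. The density of $x$ is $\psi^2$, where $\psi(x)=\prod_c\sqrt{30}\,x_c(1-x_c)$ on $(0,1)^N$ and $\psi=0$ elsewhere. Let $\kappa(t)=t^{-2}+(1-t)^{-2}$. Then $\mathbb E\kappa(x_c)=20$.

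**A pointwise inequality.** For $x\in(0,1)^N$ and $v\in\mathbb R^N$ we claim that
$$\psi(x+v)+\psi(x-v)\ge2\psi(x)\Big(1-\sum_cv_c^2\kappa(x_c)\Big). \tag{4}$$
This is trivial if the sum is at least $1$. Otherwise both $x\pm v$ lie in the open cube, and
$$\frac{\psi(x+v)\psi(x-v)}{\psi(x)^2}=\prod_c\Big(1-\frac{v_c^2}{x_c^2}\Big)\Big(1-\frac{v_c^2}{(1-x_c)^2}\Big)\ge1-\sum_cv_c^2\kappa(x_c).$$
Now (4) follows from the AM–GM inequality and from $\sqrt t\ge t$ on $[0,1]$.

**Cells.** Group the vectors $w\in\mathbb R^N$ on which the procedure halts by their sequence of query sets and their output. This gives countably many disjoint *cells*, which are measurable under the usual assumption that the procedure is. For a cell $C$, let $U_C$ be the subspace on which all of its queries vanish. Translation by $U_C$ preserves all the answers, so it preserves $C$. The codimension of $U_C$ is at most the number $q_C$ of queries.

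Let $\mu(C)=\Pr[x\in C]$. If $\mu(C)>0$, define
$$\lambda_{C,c}=\mathbb E[\kappa(x_c)\mid x\in C]\in(0,\infty),\qquad\|v\|_C^2=\sum_c\lambda_{C,c}v_c^2.$$
In this inner product, let $v_{C,a}$ be the projection of $\mathbf 1_a$ onto the orthogonal complement of $U_C$. Put $\ell_{C,a}=\|v_{C,a}\|_C^2/\lambda_{C,a}$. The vectors $\mathbf 1_a/\sqrt{\lambda_{C,a}}$ form an orthonormal basis, so the trace of the projection is
$$\sum_a\ell_{C,a}\le q_C. \tag{5}$$

**Shifting one coordinate.** Fix $a$, and let $\mu^\pm(C)=\Pr[x\pm s\mathbf 1_a\in C]$. For a cell with $\mu(C)>0$, write $v=v_{C,a}$. Since $\mathbf 1_a-v\in U_C$, we have $\mu^\pm(C)=\int_C\psi(x\mp sv)^2\,dx$. By Cauchy–Schwarz and (4),
$$\sqrt{\mu(C)\mu^+(C)}+\sqrt{\mu(C)\mu^-(C)}\ge\int_C\psi(x)\big(\psi(x-sv)+\psi(x+sv)\big)dx\ge2\mu(C)\big(1-s^2\|v\|_C^2\big).$$
The left side is also non-negative. Let $\xi_a=\mathbb E\min\{1,s^2\lambda_{C,a}\ell_{C,a}\}$, where $C$ is the cell of $x$. Sum over the cells and use $\sum_C\sqrt{\mu(C)\mu^-(C)}\le1$. We obtain $\sum_C\sqrt{\mu(C)\mu^+(C)}\ge1-2\xi_a$. Hence, summing over all cells including those with $\mu(C)=0$,
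$$\sum_C\Big(\sqrt{\mu^+(C)}-\sqrt{\mu(C)}\Big)^2\le4\xi_a.$$
Next, sum the inequality $\mu^+\le2\mu+2(\sqrt{\mu^+}-\sqrt\mu)^2$ over the cells whose output contains $a$:
$$\Pr[a\in H(x+s\mathbf 1_a)]\le2\Pr[a\in H(x)]+8\xi_a. \tag{6}$$

**Summing over the coordinates.** We have $\mathbb E\lambda_{C,a}=20$, so $\lambda_{C,a}>2560$ with probability at most $1/128$. Therefore $\xi_a\le1/128+2560\,s^2\,\mathbb E\ell_{C,a}$. By (5),
$$8\sum_a\xi_a\le\frac N{16}+20480\,s^2q'.$$
Summing (6) over $a$ completes the proof. ∎
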